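# Warm-Started Oja Tracks Pooled PCA Optimally to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a principal component was fitted on $\nu$ observations that have since been discarded, and Oja's rule continues from it. How close does the iterate stay to PCA on all the data, and could another small-memory method stay closer? A recent theorem gives squared distance $o(N^{-1})$ after $N\asymp\nu$ observations from a fixed-dimensional Gaussian isotropic spike. We prove a nonasymptotic comparison for sub-Gaussian data that covers every dimension, signal strength and horizon, with an explicit term for anisotropic noise. For the Gaussian spike we determine the discrepancy to leading order: it is the pooled risk times $\nu_*N^{-1}\log(N/\nu)$, where $\nu_*=(d\lambda_2^2+2\lambda_1^2)/(\lambda_1-\lambda_2)^2$. Equivalence therefore needs only a history well above the spectral detection threshold, and persists when $d\gg N$ and PCA is inconsistent. Finally, for fixed spectral parameters, balanced samples and $\log N\ll d\ll N$, no one-pass algorithm with $o(d^2)$ bits improves on Oja's constant. Any such algorithm that attains it reproduces Oja's output to second order.

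## 1 Introduction

What does a streaming learner lose by reading each observation only once? Anonymous (2026), cited below as [WS], studies this question by running three estimators on the same data: Oja's rule started from a historical principal component, PCA anchored to that component, and PCA on the pooled sample.

Theorem 3.1 of [WS] places the three paths within expected maximal squared distance $o(N^{-1})$. It assumes Gaussian data, isotropic noise, fixed dimension, bounded spectral parameters and a stream comparable in length to the history. Corollary 3.3 there allows $d=o(N)$ and gives the bound $O(d(d+\log N)/N^2)$. Sub-Gaussian data and unbalanced horizons are left open, and no lower bound on the discrepancy is given.

We keep the estimators and step sizes of [WS] unchanged. We determine when the equivalence holds, how large the discrepancy is, and whether any method with little memory can reduce it.

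**Contributions.**

1. **A dimension-free comparison on an infinite horizon.** One bound covers sub-Gaussian data and every covariance with a simple top eigenvalue (Theorem 3.1). In the regime of [WS] it gives the sharp order $d^2/N^2$.
2. **Exact constants and a sharp condition.** For the Gaussian spike we compute all three pairwise discrepancies (Theorem 3.2). The Oja–pooled formula is uniform in dimension and signal strength, and shows that the governing condition is detectability rather than consistency (Corollary 3.3).
3. **Optimality under a memory constraint.** Oja is second-order optimal among all one-pass algorithms with subquadratic memory. Anchored PCA is second-order optimal when only the history is compressed (Theorem 3.5).

### 1.1 Paper organization

Section 2 sets up the model, Section 3 states the results, and Section 4 describes their mechanism. Section 5 checks a constant against existing simulations. Sections 6 and 7 cover earlier work and scope. Appendices A to C contain the proofs.

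## 2 Streaming PCA from a retained component

### 2.1 Model and scales

Let $X_i=\Sigma^{1/2}\zeta_i\in\mathbb R^d$, $i\ge1$, where the $\zeta_i$ are iid and

$$\mathbb E\zeta_i=0,\qquad \mathbb E\zeta_i\zeta_i^\top=I,\qquad \sup_{\|z\|=1}\|z^\top\zeta_i\|_{\psi_2}\le K.$$

The first $\nu$ observations are the history. The eigenvalues of $\Sigma$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$, with $\lambda_2>0$, and $v$ is a unit top eigenvector. Define

$$\Delta=\lambda_1-\lambda_2,\qquad p=\sum_{j\ge2}\frac{\lambda_j}{\lambda_2},\qquad \tau=\frac{\lambda_2-\lambda_d}{\Delta},\qquad \nu_*=\frac{(p+1)\lambda_2^2+2\lambda_1^2}{\Delta^2}.$$

We assume $\nu\ge\nu_*$ throughout. If $p>\nu$, we also assume that $\zeta_i$ has independent coordinates. The *Gaussian spike* is the case of Gaussian data with $\tau=0$, so that $p=d-1$.

For $m\ge\nu$, put

$$\epsilon_m=\frac{\nu_*}{m},\qquad x_m=\frac{p\lambda_1\lambda_2}{\Delta^2m},\qquad r_m=\frac{x_m}{1+x_m}.$$

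Write $P_z=zz^\top$ and $P_z^\perp=I-P_z$ for a unit vector $z$. Let $\Lambda_m=1+\log(m/\nu)$ if $\mathbb E[(v^\top X_1)^3P_v^\perp X_1]=0$, as holds for Gaussian data. Otherwise let $\Lambda_m=\{1+\log(m/\nu)\}^2$. The symbol $\|U\|_k$ denotes the $L^k$ norm of the Euclidean or operator norm of $U$.

### 2.2 Three paths indexed by the total sample size

**Pooled PCA.** Let $\widetilde q_m$ be a unit top eigenvector of $T_m=\sum_{i\le m}X_iX_i^\top$. The retained component is $u=\widetilde q_\nu$.

**One-pass Oja.** Set $w_\nu=u$ and, for $m>\nu$,

$$w_m=\frac{(I+\eta_mX_mX_m^\top)w_{m-1}}{\|(I+\eta_mX_mX_m^\top)w_{m-1}\|},\qquad \eta_m=\frac1{m\Delta-\lambda_1}.$$

The steps are positive because $\nu\ge\nu_*$.

**Anchored PCA.** Let $q_m$ be a unit top eigenvector of $T_m-T_\nu+\nu\Delta P_u$.

The loss is $L(z,z')=\frac12\|P_z-P_{z'}\|_F^2=\sin^2\angle(z,z')$. The projective chart and the influence path are

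$$G(z)=\frac{P_v^\perp z}{v^\top z},\qquad I_m=\frac1{m\Delta}\sum_{i\le m}(v^\top X_i)P_v^\perp X_i.$$

## 3 Sharp comparison of the three prefix paths

**Theorem 3.1 (All dimensions and all horizons).** *There is a single event $\mathcal G$ such that, for every $k\ge1$ and every $M\ge\nu$, we have $\mathbb P(\mathcal G^c)\le C\epsilon_\nu^k$ and*

$$\Big\|\mathbf 1_{\mathcal G}\max_{M\le m\le2M}L(w_m,\widetilde q_m)\Big\|_k\le C\,r_M(\epsilon_M\Lambda_M+\tau^2),\tag{3.1}$$

$$\Big\|\mathbf 1_{\mathcal G}\max_{M\le m\le2M}\|G(w_m)-I_m\|^2\Big\|_k\le C\,x_M(\epsilon_M\Lambda_M+\tau^2).\tag{3.2}$$

*The constant $C$ depends only on $k$ and $K$. Bound (3.2) also holds for $\widetilde q_m$. If $p\le\nu$, then (3.2) holds for $q_m$ and (3.1) holds for all three pairs.*

When $M\le p$ we have $\tau^2\le\lambda_2^2/\Delta^2\le\epsilon_M$, so anisotropic noise costs nothing. Outside that range some first-order anisotropy term is unavoidable, by Proposition F.1 of [WS].

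**Theorem 3.2 (Exact discrepancies).** *For the Gaussian spike and every $m\ge\nu$, with absolute implied constants,*

$$\mathbb E[L(w_m,v);\mathcal G]=r_m\{1+O(\sqrt{\epsilon_\nu})\},\tag{3.3}$$

$$\mathbb E[L(w_m,\widetilde q_m);\mathcal G]=r_m\epsilon_m\Big\{\log\frac m\nu+O(\sqrt{\epsilon_\nu}\,\Lambda_m)\Big\}.\tag{3.4}$$

*Equation (3.3) also holds for $\widetilde q_m$. If $p\le\nu$, it holds for $q_m$, and with $\delta=\sqrt{\epsilon_\nu}+\sqrt{p/\nu}$,*

$$\mathbb E[L(q_m,\widetilde q_m);\mathcal G]=r_m\epsilon_m\Big\{1-\frac\nu m+O(\delta\Lambda_m)\Big\},\tag{3.5}$$

$$\mathbb E[L(w_m,q_m);\mathcal G]=r_m\epsilon_m\Big\{\log\frac m\nu-1+\frac\nu m+O(\delta\Lambda_m)\Big\}.\tag{3.6}$$

**Corollary 3.3 (Sharp condition for equivalence).** *There is an absolute $C_0$ such that, along any sequence of Gaussian spikes with $\nu\ge C_0\nu_*$,*

$$\sup_{m\ge\nu}\frac{L(w_m,\widetilde q_m)}{r_m}\xrightarrow{\ \mathbb P\ }0\qquad\Longleftrightarrow\qquad\frac\nu{\nu_*}\to\infty.$$

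Here $\nu_*\asymp1+d\lambda_2^2/\Delta^2$. The second term is the sample size at which a spike separates from the noise spectrum (Baik et al., 2005; Paul, 2007). Consistency is the condition $x_m\to0$, which can be much stronger.

For example, take $d=\nu^3$, $\Delta/\lambda_2=\nu^{3/2}$ and $m=2\nu$. Both estimators become orthogonal to $v$, and the relative step size $\eta_m\|X_m\|^2$ diverges. Their discrepancy (3.4) is nevertheless asymptotic to $3\log2/(2\nu)$.

### 3.1 Statistical cost of one pass

**Corollary 3.4 (Unconditional bounds and excess risk).** *Suppose that $\tau=0$, $K$ is fixed, $\Delta/\lambda_2$ stays in a compact subset of $(0,\infty)$, $d=o(N)$, and $\nu/N\to\rho\in(0,1)$. Then*

$$\mathbb E\max_{\nu\le m\le N}L(w_m,\widetilde q_m)=O(d^2/N^2),$$

*and likewise for the other two pairs. For Gaussian data, (3.3)–(3.6) hold without $\mathcal G$ for $m\le N$, and*

$$\mathbb EL(w_N,v)-\mathbb EL(\widetilde q_N,v)=r_N\epsilon_N\{\log(1/\rho)+o(1)\}.\tag{3.7}$$

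The excess risk is thus worth $\nu_*\log(N/\nu)$ observations, in the spirit of the deficiency of Hodges and Lehmann (1970). For fixed $d$, (3.2) and the central limit theorem for $I_N$ give the endpoint limit law. All conclusions of the main theorem of [WS] follow.

### 3.2 Optimality among compressed-state algorithms

An *$S$-bit one-pass algorithm* maps the history to a state in $\{0,1\}^S$. It updates the state using each arriving observation, and outputs a unit vector computed from the state at time $N$. An *$S$-bit history-limited algorithm* compresses the history in the same way but keeps $X_{\nu+1},\dots,X_N$ in full. Both may use the eigenvalues, an independent random seed and arbitrary measurable maps.

**Theorem 3.5 (Second-order optimality).** *Consider the Gaussian spike with $\lambda_1,\lambda_2$ fixed and $v$ uniform on the sphere. Suppose that $\nu/N\to\rho\in(0,1)$, $\log N=o(d)$, $d=o(N)$ and $S=o(d^2)$. The output $\widehat w$ of every $S$-bit one-pass algorithm satisfies*

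$$\mathbb EL(\widehat w,\widetilde q_N)\ge(1-o(1))\,\mathbb EL(w_N,\widetilde q_N)=\{\log(1/\rho)+o(1)\}\frac{\lambda_1\lambda_2^3\,d^2}{\Delta^4N^2},\tag{3.8}$$

$$\mathbb EL(\widehat w,v)\ge\mathbb EL(w_N,v)-o(d^2/N^2).\tag{3.9}$$

*Asymptotic equality in (3.8) forces $L(\widehat w,w_N)=o_{\mathbb P}(d^2/N^2)$. For history-limited algorithms the same statements hold with $q_N$ in place of $w_N$ and $1-\rho$ in place of $\log(1/\rho)$. In both models the bounds are attained with $S=O(d\log N)$.*

The risks of $w_N$ and $q_N$ do not depend on $v$, so these are also minimax statements.

## 4 Why the logarithm appears

Rescale so that $\lambda_2=1$, and put $\theta=\Delta$, $\lambda=1+\theta$ and $\kappa=\lambda/\theta$. Write $X_i=\sqrt\lambda\,a_iv+y_i$ with $y_i\perp v$, and let $\Omega=\mathbb Ey_iy_i^\top$. With matrices acting on $v^\perp$, define

$$A_i=\kappa(a_i^2-1),\quad b_i=\frac{a_iy_i}\theta,\quad \Xi_i=\frac{y_iy_i^\top-\Omega}\theta,\quad H_i=\Xi_i-A_iI,\quad F=\frac{I-\Omega}\theta.$$

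The first four are centered, and $0\preceq F\preceq\tau I$. A bar denotes an average over $i\le m$, so $I_m=\sqrt\lambda\,\bar b_m$. Let $g_m^O,g_m^A,g_m^P$ be the values of $G/\sqrt\lambda$ at $w_m,q_m,\widetilde q_m$. These rescaled charts are small when $\epsilon_\nu$ is small, even if the angle to $v$ is not.

An Oja step is proportional to $\Phi_m=I+(X_mX_m^\top-\lambda I)/(m\theta)$. On a vector $sv+\sqrt\lambda\,h$ with $h\perp v$, it acts by the exact linear recursion

$$\begin{aligned}s_m&=s_{m-1}+\phi_m/m,\qquad \phi_m=A_ms_{m-1}+\lambda b_m^\top h_{m-1},\\ mh_m&=\{(m-1)I-F\}h_{m-1}+b_ms_{m-1}+\Xi_mh_{m-1}.\end{aligned}\tag{4.1}$$

Its moments can be bounded without requiring $\eta_m\|X_m\|^2$ to be small.

For the Gaussian spike, each chart equals $\bar b_m+Q_m(t)/m$ to second order, where

$$Q_m(t)=\sum_{i\le m}\frac1{t_i}\sum_{j\le t_i,\ j\ne i}H_ib_j.\tag{4.2}$$

The paths differ only in $t_i$, the amount of data available when observation $i$ is last used:

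$$t_i^P=m,\qquad t_i^A=\begin{cases}\nu,&i\le\nu,\\ m,&i>\nu,\end{cases}\qquad t_i^O=\max(\nu,i-1).$$

Discarding observation $i$ early costs $1/t_i-1/m$. These costs sum to about $\log(m/\nu)$ for Oja and to $1-\nu/m$ for anchored PCA.

To avoid this cost, an algorithm would have to apply the discarded noise matrix to the later movement of the estimate. That movement is nearly isotropic given the past, so the algorithm would need to remember a constant fraction of the matrix. Appendix C turns this observation into a proof.

## 5 Numerical cross-check

Table 2 of [WS] reports normalized risks for $d=8$, $\lambda_1=3$, $\lambda_2=1$ and $N=2\nu$. Here $\nu_*=6.5$, so (3.7) predicts that oracle Oja exceeds pooled PCA by $6.5\log2/N$.

| $\nu$ | 100 | 200 | 400 | 800 |
|---|---|---|---|---|
| Difference of the reported risks | 0.035 | 0.010 | 0.006 | 0.003 |
| Prediction | 0.023 | 0.011 | 0.006 | 0.003 |

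We ran no new simulations. The table in [WS] gives no standard errors for these differences, so the comparison is only a consistency check.

## 6 Related work

**Same-data comparisons.** The closest work is [WS], to which the three-path formulation, the calibrated schedule and the influence path are due. The anchored estimator comes from Hendy and Dar (2024). Li et al. (2026) compare distributed iterates with pooled PCA, using repeated access to local covariances.

**Oja rates and expansions.** Analysis of Oja's (1982) rule through its unnormalized product follows Jain et al. (2016), and Lunde et al. (2021) apply a Hoeffding decomposition to that product. We use both ideas. Recent work gives time-uniform bounds (Pham et al., 2025), general-rank inference (Xu and Li, 2026), gap-free rates (Gu et al., 2026) and adaptive averaging (Pham et al., 2026). These results concern error relative to the population. They cover ranks or initializations that we do not, but do not determine the distance to empirical PCA.

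**High dimension.** Wang and Lu (2016) derive scaling limits for Oja's rule, and Dey (2026) locates a phase transition at the sample size $d\log d$. The Gram-matrix treatment of batch PCA with strong spikes is standard (Jung and Marron, 2009). What is added here is a same-data coupling with the streaming iterate that survives inconsistency.

**Memory bounds.** Lower bounds are known for adversarial streams (Price and Xun, 2024), random-order streams (Kacham and Woodruff, 2024) and sparse spike detection (Garg et al., 2026). Theorem 3.5 concerns an exact second-order constant for iid data. Its proof combines the information bound on conditional means of Russo and Zou (2016) with posterior replicas, a standard device in Bayesian spiked models (Lelarge and Miolane, 2019).

## 7 Limitations and extensions

We treat one component and, like the main theorem of [WS], use the true $\lambda_1$ and $\Delta$ in the steps. For general horizons and signal strengths the expectations are restricted to $\mathcal G$. Exact constants are proved only for the Gaussian spike, and Corollary 3.3 does not address $\nu<C_0\nu_*$. Theorem 3.5 needs growing dimension and balanced samples; we do not claim that Oja is optimal for fixed $d$.

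## 8 Conclusion

In the Gaussian spike, warm-started Oja follows pooled PCA at all later times once the history lies well above the detection threshold. With fixed signal strength and balanced samples, its excess risk is worth $\nu_*\log(N/\nu)$ observations. When $\log N\ll d\ll N$, no one-pass method with subquadratic memory loses less.

## References

- Anonymous. Warm-started Oja matches pooled PCA to first order. Submission to ICLR 2027, 2026. [WS]
- J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
- D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.
- S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
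- A. Gu, S. Kumar, K. Tian and C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508, 2026.
- S. Hendy and Y. Dar. TL-PCA: Transfer learning of principal component analysis. arXiv:2410.10805, 2024.
- J. Hodges and E. Lehmann. Deficiency. *Ann. Math. Statist.* 41, 1970.
- P. Jain, C. Jin, S. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
- S. Jung and J. S. Marron. PCA consistency in high dimension, low sample size context. *Ann. Statist.* 37, 2009.
- P. Kacham and D. Woodruff. Approximating the top eigenvector in random order streams. arXiv:2412.11963, 2024.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.
- M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173, 2019.
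- Z. Li, X. Zhang and W. Zhou. Few-round distributed principal component analysis. *J. Comput. Graph. Statist.*, 2026.
- R. Lunde, P. Sarkar and R. Ward. Bootstrapping the error of Oja's algorithm. *NeurIPS*, 2021.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 1982.
- D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 2007.
- T. Pham, A. Rinaldo and P. Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.
- T. Pham, A. Rinaldo and P. Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.
- E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
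- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- C. Wang and Y. M. Lu. Online learning for sparse PCA in high dimensions. arXiv:1609.02191, 2016.
- H. Xu and H. Li. Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374, 2026.

## A Proof of the uniform comparison

We use the notation of Section 4 and put $\mu=p/\theta^2$, $\gamma_m=\mu/m$ and $V=\sqrt{\mu\nu_*}$. Constants in $\lesssim$ depend only on $K$ and the moment order, which we may take to be at least two. The definitions give

$$\mu+2\kappa^2\le\nu_*,\quad \frac Vm=\sqrt{\gamma_m\epsilon_m},\quad \epsilon_m\Lambda_m\lesssim\epsilon_\nu,\quad x_m=\lambda\gamma_m=\gamma_m+\sqrt{\gamma_mp/m}.\tag{A.1}$$

In particular, $x_m\le2\sqrt{\gamma_m}$ if $m\ge p$, and $1/\theta\le\sqrt{\gamma_m}$ if $m<p$. Two directions with rescaled charts $g,g'$ have loss

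$$L=\frac{\lambda}{1+\lambda\|g'\|^2}\Big\{\|g'-g\|^2-\frac{\lambda\langle g,g'-g\rangle^2}{1+\lambda\|g\|^2}\Big\}.\tag{A.2}$$

### A.1 Moments and a common event

Minkowski's inequality in the eigenbasis of $\Omega$ gives $\|y_i\|_k\lesssim\sqrt p$. By Hölder's inequality, for fixed $h$,

$$\|A_i\|_k\lesssim\kappa,\quad\|b_i\|_k\lesssim\sqrt\mu,\quad\|\Xi_ih\|_k\lesssim\sqrt\mu\,\|h\|,\quad\|\lambda b_i^\top h\|_k\lesssim\kappa\|h\|.\tag{A.3}$$

For Hilbert-valued martingale differences $d_i$, the inequalities of Burkholder (1988), Doob and Minkowski give

$$\Big\|\sup_n\Big\|\sum_{i\le n}d_i\Big\|\Big\|_k^2\lesssim\sum_i\|d_i\|_k^2.\tag{A.4}$$

Write $U_m\prec u_m$ if $\big\|\max_{M\le m\le2M}\|U_m\|/u_m\big\|_k\lesssim1$ for all $k$ and all $M\ge\nu$. When an event is specified, $U_m$ is first multiplied by its indicator. Such bounds can be multiplied, by Hölder's inequality. Markov's inequality on dyadic blocks shows that, for fixed $c>0$,

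$$U_m\prec\sqrt{\epsilon_m\Lambda_m}\quad\Longrightarrow\quad\mathbb P\Big(\sup_{m\ge\nu}\|U_m\|>c\Big)\lesssim\sum_{j\ge0}(\epsilon_{2^j\nu}\Lambda_{2^j\nu})^k\lesssim\epsilon_\nu^k.\tag{A.5}$$

Let $Y_m$ have rows $y_1^\top,\dots,y_m^\top$, and put $W_m=Y_mY_m^\top-pI$. Define

$$e_m=\begin{cases}\|\bar\Xi_m\|+\lambda\|\bar b_m\|^2,&m\ge p,\\ \|W_m\|/(m\theta),&m<p,\end{cases}\qquad \mathcal E_m=\{|\bar A_m|+e_m\le0.01\}.$$

**Lemma A.1 (Concentration).** *We have $\bar A_m\prec\sqrt{\epsilon_m}$, $\bar b_m\prec\sqrt{\gamma_m}$ and $e_m\prec\sqrt{\gamma_m}$.*

*Proof.* The first two bounds follow from (A.3) and (A.4). Fix a block and let $n=2M$.

Suppose the block contains some $m\ge p$. Since $\|\Omega\|=1$ and $\operatorname{tr}\Omega=p$, Theorem 9 of Koltchinskii and Lounici (2017) gives

$$\theta\|\bar\Xi_n\|\lesssim\sqrt{(p+z)/n}+(p+z)/n$$

with probability at least $1-e^{-z}$, for every $z\ge1$. Integrating this tail and applying Doob's inequality gives $\bar\Xi_m\prec\sqrt{\gamma_m}$ for $m\ge p$. For these $m$, also $\lambda\|\bar b_m\|^2\prec x_m\le2\sqrt{\gamma_m}$.

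Suppose the block contains some $m<p$. For a unit $c\in\mathbb R^n$, the vector $\sum_ic_i\zeta_i$ has independent, standardized, sub-Gaussian coordinates. As $\|\Omega\|_F^2\le p$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $|c^\top W_nc|\lesssim\sqrt{pz}+z$ with probability at least $1-2e^{-z}$. A $1/4$-net of size $9^n$ yields $\|W_n\|_k\lesssim\sqrt{pn}+n\lesssim\sqrt{pM}$. Finally, each $W_m$ in the block is a principal submatrix of $W_n$. ∎

### A.2 The pooled path

**Lemma A.2 (Pooled expansion).** *On $\mathcal E_m$,*

$$g_m^P\prec\sqrt{\gamma_m},\qquad g_m^P-\bar b_m\prec\sqrt{\gamma_m}(\sqrt{\epsilon_m}+\tau),\qquad1+\lambda\|g_m^P\|^2\ge\frac{1+x_m}9.$$

*Proof.* We suppress the index $m$ and let $\ell$ be the top eigenvalue of $T$.

*Case $m\ge p$.* We have $\ell\ge v^\top Tv=m\lambda+m\theta\bar A$. This exceeds $m+m\theta\|\bar\Xi\|$, which bounds the compression of $T$ to $v^\perp$. Hence the top eigenvector has the form $v+\sqrt\lambda\,g$. The two blocks of the eigen-equation give $\ell=m\lambda+m\theta(\bar A+\lambda\bar b^\top g)$ and

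$$g=\bar b+(\bar H-F-\lambda\bar b^\top g)\,g.\tag{A.6}$$

The first identity shows that $\bar b^\top g\ge0$. Taking the inner product of (A.6) with $g$ then gives $\|g\|\le2\|\bar b\|$. Substituting this into (A.6) proves the second claim. The third holds because $x_m\le2$.

*Case $m<p$.* Put $\mathbf a=(a_1,\dots,a_m)^\top$. The Gram matrix of the observations is $\lambda\mathbf a\mathbf a^\top+pI+W$, and $\lambda\|\mathbf a\|^2=m\theta(\kappa+\bar A)$. By Weyl's inequality, $\ell'=\ell-p$ satisfies

$$|\ell'/(m\theta)-\kappa-\bar A|\le e_m.\tag{A.7}$$

In particular $\ell'>\|W\|$, so the top Gram eigenvector has the form $\mathbf a+\mathbf r$ with $\mathbf r\perp\mathbf a$. Let $\Pi$ project onto $\mathbf a^\perp$. The corresponding eigenvector of $T$ is $\sum_i(\mathbf a+\mathbf r)_iX_i$, and therefore

$$\mathbf r=\frac{\Pi W(\mathbf a+\mathbf r)}{\ell'},\qquad g=\frac{Y^\top(\mathbf a+\mathbf r)}{\lambda\|\mathbf a\|^2}=\frac{\bar b+Y^\top\mathbf r/(m\theta)}{\kappa+\bar A}.\tag{A.8}$$

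Thus $\|\mathbf r\|\lesssim e_m\sqrt m$. Since $\|Y\|^2\le p+\|W\|\prec p$, we get $Y^\top\mathbf r/(m\theta)\prec\gamma_m$. Together with $\kappa-1=1/\theta\le\sqrt{\gamma_m}$, this proves the first two claims. For the third, $\theta\ge1$ and $\|\mathbf a\|^2\le2m$ give

$$\lambda\|g\|^2\ge\frac{p-\|W\|}{\lambda\|\mathbf a\|^2}\ge\frac p{2m\lambda}-2e_m\ge\frac{x_m}8-0.02.\qquad∎$$

### A.3 The Oja path

Start (4.1) at $s_\nu=1$, with $h_\nu=g_\nu^P$ on $\mathcal E_\nu$ and $h_\nu=\bar b_\nu$ otherwise. This initial condition depends only on the history. On $\mathcal E_\nu$, the vector $s_mv+\sqrt\lambda\,h_m$ is parallel to $w_m$ for every $m$. Put $R_m=m(h_m-s_m\bar b_m)$.

**Lemma A.3 (Oja moments).** *Unconditionally,*

$$\|h_m\|_k\lesssim\sqrt{\gamma_m},\qquad\Big\|\sup_m|s_m-1|\Big\|_k\lesssim\sqrt{\epsilon_\nu},\qquad R_m\prec V\sqrt{\Lambda_m}+\tau\sqrt{\mu m}.$$

*Proof.* Since $\tau\le1/\theta\le\nu$, the deterministic matrices $I-F/(i-1)$ are contractions for $i>\nu$. Let $\psi_m=\|s_m\|_k^2+\|h_m\|_k^2$. Unrolling (4.1) and applying (A.3) and (A.4) gives

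$$\Big\|\max_{j\le m}|s_j-1|\Big\|_k^2\lesssim\kappa^2\sum_{i=\nu+1}^m\frac{\psi_{i-1}}{i^2},\qquad\|h_m\|_k^2\lesssim\frac\mu{m^2}\Big(\nu+\sum_{i=\nu+1}^m\psi_{i-1}\Big).$$

Hence $\psi_m\lesssim1+\nu_*\sum_{\nu<i\le m}\psi_{i-1}/i^2$. Since $\nu_*\sum_{i>\nu}i^{-2}\le1$, the discrete Gronwall inequality gives $\psi_m\lesssim1$. Substituting back proves the first two bounds.

For the third, (4.1) gives the identity

$$R_m-R_{m-1}=(\Xi_mh_{m-1}-\phi_m\bar b_m)-Fh_{m-1}.\tag{A.9}$$

The term in parentheses has $L^k$ norm $\lesssim V/\sqrt m$. Its conditional mean given $X_1,\dots,X_{m-1}$ is

$$-\frac1m\big\{s_{m-1}\mathbb E[A_1b_1]+\lambda\mathbb E[b_1b_1^\top]h_{m-1}\big\}.\tag{A.10}$$

By (A.3), both $\|\mathbb E[A_1b_1]\|$ and $\|\lambda\mathbb E[b_1b_1^\top]\|$ are $\lesssim V$. Lemma A.2 gives $\|R_\nu\|_k\lesssim V+\tau\sqrt{\mu\nu}$. Apply (A.4) to the centered part of the parenthesis and Minkowski's inequality to the remaining terms:

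$$\Big\|\max_{m\le2M}\|R_m\|\Big\|_k\lesssim V\sqrt{1+\log(M/\nu)}+\|\mathbb E[A_1b_1]\|\log(2M/\nu)+\tau\sqrt{\mu M}.$$

The middle term vanishes when $\mathbb E[a_1^3y_1]=0$. This matches the two cases in the definition of $\Lambda_m$. ∎

Let

$$\mathcal G=\bigcap_{m\ge\nu}\mathcal E_m\cap\Big\{\sup_m|s_m-1|\le\tfrac12\Big\}.$$

By (A.5) and Lemmas A.1 and A.3, $\mathbb P(\mathcal G^c)\lesssim\epsilon_\nu^k$ for every $k$. On $\mathcal G$,

$$g_m^O-\bar b_m=\frac{R_m}{ms_m}\prec\sqrt{\gamma_m}\big(\sqrt{\epsilon_m\Lambda_m}+\tau\big).\tag{A.11}$$

This and Lemma A.2 prove (3.2) for Oja and pooled PCA. Formula (A.2) with $g'=g_m^P$ proves (3.1).

When $\tau=0$, we shrink $\mathcal G$ by also requiring $\|g_m^O-g_m^P\|\le\sqrt{\gamma_m}/6$ for all $m$. By (A.5) the probability bound is preserved. On the smaller event, $1+\lambda\|g_m^O\|^2\ge(1+x_m)/36$.

### A.4 The anchored path

Assume $p\le\nu$ and work on $\mathcal G$. Put $\rho_m=\nu/m$ and $g_0=g_\nu^P$. A prime denotes $m^{-1}\sum_{\nu<i\le m}$; for example, $b'=\bar b_m-\rho_m\bar b_\nu$. Then $|A'|+\|\Xi'\|\le0.02$ and $\lambda\|g_0\|^2\le0.04$.

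The anchored matrix therefore has $(v,v)$ entry at least $m-\nu+0.94m\theta$. Its compression to $v^\perp$ has norm at most $m-\nu+0.06m\theta$. Solving the lower block of its eigen-equation shows that $g=g_m^A$ satisfies

$$\|g\|\le2(\|b'\|+\rho_m\|g_0\|)\prec\sqrt{\gamma_m}.$$

With $\varrho=(1+\lambda g_0^\top g)/(1+\lambda\|g_0\|^2)$, eliminating the eigenvalue as in (A.6) gives

$$g=\bar b_m+\rho_m(g_0-\bar b_\nu)+H'g-(1-\rho_m)Fg+\big\{\rho_m(\varrho-1)(g_0-g)-\lambda(b'^\top g)g\big\}.\tag{A.12}$$

Since $\varrho-1\prec x_\nu$ and $\rho_mx_\nu=x_m$, the term in braces is

$$\prec x_m\sqrt{\gamma_\nu}=\frac Vm\cdot\frac{x_\nu}{\sqrt{\epsilon_\nu}}\le\frac Vm\Big(\sqrt{\epsilon_\nu}+\sqrt{p/\nu}\Big).\tag{A.13}$$

Also $H'\prec\sqrt{\epsilon_m}$, and Lemma A.2 gives $\rho_m(g_0-\bar b_\nu)\prec V/m+\tau\sqrt{\gamma_m}$. Hence $g_m^A$ obeys the bound in (A.11). Since $x_m\le2$ here, (A.2) gives the remaining pairwise bounds. This completes the proof of Theorem 3.1.

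## B Exact constants for the Gaussian spike

Here $F=0$, and $a_i$ and $y_i$ are independent standard Gaussians. We write $O_k(\cdot)$ for a bound in every $L^k$ at a fixed time. In this appendix, quantities involving charts are restricted to $\mathcal G$.

The variable $\chi=\|Y^\top\mathbf a\|^2/\|\mathbf a\|^2$ is $\chi_p^2$-distributed. Therefore

$$\lambda\|\bar b_m\|^2=x_m\frac{\|\mathbf a\|^2}m\frac\chi p=x_m\{1+O_k(p^{-1/2}+m^{-1/2})\},\qquad \frac{x_m}{\sqrt p}=\frac{\kappa\sqrt\mu}m\le\epsilon_m.\tag{B.1}$$

### B.1 A common second-order expansion

**Lemma B.1 (Second-order expansion).** *For $\star\in\{P,O,A\}$,*

$$m(g_m^\star-\bar b_m)=Q_m(t^\star)+O_k(\delta V\sqrt{\Lambda_m}).$$

*Here $\delta=\sqrt{\epsilon_\nu}$ for $P$ and $O$. For $A$, we assume $p\le\nu$ and take $\delta=\sqrt{\epsilon_\nu}+\sqrt{p/\nu}$.*

*Proof. Pooled path.* We first show that

$$g_m^P=\bar b+\Big(\bar H-\frac p{m\theta}\Big)\bar b+O_k(\epsilon_m\sqrt{\gamma_m}).\tag{B.2}$$

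If $m\ge p$, Lemma A.2 and (B.1) give $\lambda\bar b^\top g=x_m+O_k(\epsilon_m)=p/(m\theta)+O_k(\epsilon_m)$. Both $\bar H$ and $p/(m\theta)$ are $O_k(\sqrt{\epsilon_m})$. Substitution in (A.6) proves (B.2).

If $m<p$, then $(I-\Pi)W\mathbf a=(\chi-p)\mathbf a$ and $(\chi-p)/(m\theta)=O_k(\epsilon_m)$. Thus (A.7) and (A.8) give $\mathbf r=W\mathbf a/(m\theta)+O_k(\epsilon_m\sqrt m)$. Since $Y^\top W\mathbf a=(Y^\top Y-p)Y^\top\mathbf a$,

$$\frac{Y^\top\mathbf r}{m\theta}=\Big(\bar\Xi+\frac1\theta-\frac p{m\theta}\Big)\bar b+O_k(\epsilon_m\sqrt{\gamma_m}).$$

Insert this and $(\kappa+\bar A)^{-1}=1-1/\theta-\bar A+O_k(\epsilon_m)$ into (A.8). The terms $\bar b/\theta$ cancel, proving (B.2).

Next, $H_ib_i=\{(\|y_i\|^2-1)/\theta-A_i\}b_i$ is odd in $y_i$, and

$$(H_i-p/\theta)b_i=O_k(V),\qquad H_ib_i=O_k(\sqrt p\,V).\tag{B.3}$$

Multiply (B.2) by $m$. Its remainder becomes $O_k(V\sqrt{\epsilon_m})$. Its diagonal part $m^{-1}\sum_i(H_i-p/\theta)b_i$ is $O_k(V/\sqrt m)$. The off-diagonal part is $Q_m(t^P)$.

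*Oja path.* By (A.9), the difference $R_i-R_{i-1}-H_i\bar b_{i-1}$ equals

$$\Xi_i(h_{i-1}-\bar b_{i-1})-(\phi_i-A_i)\bar b_{i-1}-\phi_i(b_i-\bar b_{i-1})/i.$$

Lemma A.3 gives $h_i-\bar b_i=R_i/i+(s_i-1)\bar b_i=O_k(\sqrt{\gamma_i\epsilon_\nu})$ and $\phi_i-A_i=O_k(\kappa\sqrt{\epsilon_\nu})$. The displayed difference is therefore $O_k(V\sqrt{\epsilon_\nu/i})$, unconditionally. By (A.10), its conditional mean is $O_k(V\sqrt{\gamma_i}/i)$. Summing with (A.4),

$$R_m=R_\nu+\sum_{\nu<i\le m}H_i\bar b_{i-1}+O_k(V\sqrt{\epsilon_\nu\Lambda_m}).$$

Expand $R_\nu$ by the pooled case at time $\nu$. Dividing by $s_m=1+O_k(\sqrt{\epsilon_\nu})$ adds an error of the same order.

*Anchored path.* Multiply (A.12) by $m$ and use (A.13). Expand $\nu(g_0-\bar b_\nu)$ by the pooled case. Replacing $mH'g$ by $mH'\bar b_m$ costs $O_k(V\sqrt{\epsilon_\nu})$. By (B.3), removing the diagonal $m^{-1}\sum_{i>\nu}H_ib_i$ costs $O_k(V\sqrt{p/m})$. ∎

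### B.2 Proof of Theorem 3.2

Take integer sequences with $\max(\nu,i-1)\le t_i\le t_i'\le m$, and write

$$Q=Q_m(t')-Q_m(t)=\sum_{i\ne j}c_{ij}H_ib_j,\qquad c_{ij}=\frac{\mathbf 1\{j\le t_i'\}}{t_i'}-\frac{\mathbf 1\{j\le t_i\}}{t_i}.$$

Then $\sum_jc_{ij}=0$, $\sum_jc_{ij}^2=1/t_i-1/t_i'$, and $\sum_ic_{ii}^2\lesssim1/\nu$.

*The second moment.* The term $H_ib_j$ is odd in $y_j$, even in every other $y_l$, and centered in observation $i$. The terms of $Q$ are therefore orthogonal. Moreover,

$$\mathbb EH_i^2=\frac{p+1+2\lambda^2}{\theta^2}I=\nu_*I,\qquad\mathbb Eb_jb_j^\top=\frac I{\theta^2},$$

so $\mathbb E\|H_ib_j\|^2=V^2$. Consequently

$$\mathbb E\|Q\|^2=V^2\Big\{\sum_{i\le m}\Big(\frac1{t_i}-\frac1{t_i'}\Big)+O(1/\nu)\Big\}.\tag{B.4}$$

For the pairs $(O,P)$, $(A,P)$ and $(O,A)$, the sums are $\log(m/\nu)$, $1-\nu/m$ and their difference, up to $O(1/\nu)$. Since $Q$ is a Gaussian polynomial of degree four, hypercontractivity gives $Q=O_k(V\sqrt{\Lambda_m})$.

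*The inner product in (A.2).* Expand

$$m\langle\bar b_m,Q\rangle=\sum_l\sum_{i\ne j}c_{ij}\,b_l^\top H_ib_j.$$

Terms that are centered in each observation they involve are orthogonal unless they involve the same set of observations. There are three kinds of term.

- For $l\notin\{i,j\}$, the term $b_l^\top H_ib_j$ is centered in each argument and has second moment $V^2\mu/p$.
- For $l=i$, it is centered in each argument, and (B.3) bounds its second moment by $CV^2\mu$.
- For $l=j$, its second moment is at most $\nu_*\mathbb E\|b_j\|^4\lesssim V^2\mu$. It becomes centered in each argument after subtracting $\operatorname{tr}H_i/\theta^2$. The subtracted variables are independent and centered, obey the same moment bound, and have total coefficients $\sum_{j\ne i}c_{ij}=-c_{ii}$.

It follows that $\mathbb E\langle\bar b_m,Q\rangle^2\lesssim V^2\Lambda_m\gamma_m(1/p+1/m)$. By (B.1),

$$\frac\lambda{1+x_m}\mathbb E\langle\bar b_m,Q\rangle^2\lesssim V^2\Lambda_m\epsilon_m.\tag{B.5}$$

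*Conclusion.* By Appendix A, each chart $g$ satisfies $g-\bar b_m=O_k(\sqrt{\gamma_m\epsilon_\nu})$. On $\mathcal G$ it also satisfies $1+\lambda\|g\|^2\ge(1+x_m)/36$. Thus (B.1) gives

$$\frac{1+x_m}{1+\lambda\|g\|^2}=1+O_k(\sqrt{\epsilon_\nu}).\tag{B.6}$$

The loss to $v$ is $\lambda\|g\|^2/(1+\lambda\|g\|^2)$, and $\mathbb E\lambda\|\bar b_m\|^2=x_m$. This proves (3.3).

For a pair of paths, Lemma B.1 gives $m(g'-g)=Q+O_k(\delta V\sqrt{\Lambda_m})$, and hence

$$m\langle g,g'-g\rangle=\langle\bar b_m,Q\rangle+O_k(\delta V\sqrt{\gamma_m\Lambda_m}).$$

Substitute these into (A.2) and use (B.5) and (B.6). Cauchy–Schwarz removes the indicator from $\mathbb E[\|Q\|^2;\mathcal G]$, leaving

$$\mathbb E[L;\mathcal G]=\frac{\lambda}{(1+x_m)m^2}\big\{\mathbb E\|Q\|^2+O(\delta V^2\Lambda_m)\big\}.$$

Since $\lambda V^2/m^2=x_m\epsilon_m$, equation (B.4) proves (3.4)–(3.6). ∎

### B.3 Proofs of the corollaries

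*Corollary 3.3.* Summing (3.1) over dyadic blocks gives $\mathbb E[\sup_mL(w_m,\widetilde q_m)/r_m;\mathcal G]\lesssim\epsilon_\nu$. This proves sufficiency.

For necessity, let $U=\mathbf 1_{\mathcal G}L(w_{2\nu},\widetilde q_{2\nu})/r_{2\nu}$. If $C_0$ is large, (3.4) gives $\mathbb EU\ge\epsilon_\nu/4$, while (3.1) gives $\mathbb EU^2\lesssim\epsilon_\nu^2$. By the Paley–Zygmund inequality, $U\ge\epsilon_\nu/8$ with probability bounded away from zero. ∎

*Corollary 3.4.* Put $\omega=d/N$. For $\nu\le m\le N$ we have $r_m\asymp\epsilon_m\asymp\omega$. The loss is at most one and $\mathbb P(\mathcal G^c)=O(\omega^k)$ for every $k$, so the event can be dropped.

To prove (3.7), take $v$ uniform, which changes none of the risks involved. The posterior density of $v$ is proportional to $\exp\{\theta\,v^\top T_Nv/(2\lambda)\}$. By sign symmetry, $\mathbb E[vv^\top\mid X_{1:N}]$ is diagonal in an eigenbasis $z_1=\widetilde q_N,z_2,\dots,z_d$ of $T_N$. Call its entries $\pi_j$. For any estimator $\widehat w$,

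$$\mathbb E[L(\widehat w,v)-L(\widetilde q_N,v)\mid X_{1:N},\widehat w]=\sum_{j\ge2}(\pi_1-\pi_j)\langle\widehat w,z_j\rangle^2.$$

Here $2\pi_1-1\le\pi_1-\pi_j\le1$. By Jensen's inequality, $1-\pi_1=\mathbb E[L(\widetilde q_N,v)\mid X_{1:N}]$ is $O(\omega)$ in every $L^k$. It therefore exceeds $\sqrt\omega$ with probability $O(\omega^3)$. Hence

$$\mathbb EL(\widehat w,v)-\mathbb EL(\widetilde q_N,v)=\{1+O(\sqrt\omega)\}\,\mathbb EL(\widehat w,\widetilde q_N)+O(\omega^3).\tag{B.7}$$

Taking $\widehat w=w_N$ proves (3.7). ∎

## C Proof of the optimality theorem

Constants may now depend on $\theta$ and $\rho$. We keep $\omega=d/N$, and $O_k,o_k$ now denote unconditional bounds in every $L^k$. All estimates are uniform over algorithms, so we may condition on the random seed.

### C.1 A short message cannot recall the discarded matrix

Fix $\nu\le t<N$ and put $e=\widetilde q_t$. Let $Z_t$ be the traceless part of the compression of $T_t/t$ to $e^\perp$, extended by zero on $e$. Put $\xi_t(v)=|e^\top v|\,P_e^\perp v$. Extending $\bar H_t$ by zero on $v$, we have

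$$Z_t,\ \xi_t(v)=O_k(\sqrt\omega),\qquad\theta\bar H_t=Z_t+o_k(\sqrt\omega),\qquad\sqrt\lambda\,\bar b_t=-\xi_t(v)+o_k(\sqrt\omega).\tag{C.1}$$

Indeed, covariance concentration and the Davis–Kahan inequality show that $T_t/t-\Sigma$ and $P_e-P_v$ are $O_k(\sqrt\omega)$. Hence $P_e^\perp(T_t/t-I)P_e^\perp=\theta\bar\Xi_t+O_k(\omega)$. The normalized trace of this matrix is $O_k(\omega+(Nd)^{-1/2})$, and $\bar A_t=O_k(N^{-1/2})$. Both are $o_k(\sqrt\omega)$ because $d\to\infty$. The last relation in (C.1) follows from Lemma A.2 and $\xi_t(v)=-G(e)+O(\|G(e)\|^2)$.

**Lemma C.1 (Orthogonality).** *Let $\mathsf M$ be a function of $X_{1:t}$ with at most $2^S$ values, where $S=o(d^2)$. Let $f$ be a function of $(v,\mathsf M,X_{t+1:N})$ with $\|f\|\le1$. Then, for $t<t'\le N$,*

$$\mathbb E\langle f,\bar H_t(\bar b_{t'}-\bar b_t)\rangle=o(\omega).$$

*Proof.* Write $Z=Z_t$, $\xi=\xi_t$ and $\beta=(t')^{-1}\sum_{t<i\le t'}b_i$, so that $\bar b_{t'}-\bar b_t=\beta-(1-t/t')\bar b_t$. By (C.1), it suffices to prove

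$$\mathbb E\langle f,Z\beta\rangle=o(\omega),\qquad\mathbb E\langle f,Z\xi(v)\rangle=o(\omega).$$

*Step 1: posterior replicas carry little information.* Let $v_1=v,v_2,\dots,v_d$ be conditionally iid from the posterior given $X_{1:t}$. Let $\mathcal A$ be generated by $P_e$, the eigenvalues of $T_t$, and $P_ev_1,\dots,P_ev_d$. Let $\mathcal K$ be generated by $\mathcal A$, $\mathsf M$ and $v_1,\dots,v_d$.

Given $X_{1:t}$ and $\mathcal A$, the vectors $P_e^\perp v_l$ are independent. Each lies on an $\mathcal A$-measurable sphere, with density proportional to $\exp\{t\theta\,z^\top Zz/(2\lambda)\}$. Its relative entropy from the uniform law is at most the oscillation of the exponent, and so at most $(t\theta/\lambda)\|Z\|\|P_e^\perp v_l\|^2$. This has mean $O(N\omega^{3/2})=O(d\sqrt\omega)$.

Mutual information is at most the mean relative entropy from any $\mathcal A$-measurable reference law. Using the product of the uniform laws,

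$$I(X_{1:t};\mathsf M,v_{1:d}\mid\mathcal A)\le S\log2+O(d^2\sqrt\omega)=o(d^2).\tag{C.2}$$

*Step 2: the conditional mean of $Z$ is small.* The joint law of $(X_{1:t},v_{1:d})$ is rotation invariant, and rotations fixing $e$ leave the generators of $\mathcal A$ unchanged. Given $\mathcal A$, the matrix $Z$ is therefore a Haar conjugate, under $SO(e^\perp)$, of a fixed traceless matrix. In particular, it has conditional mean zero.

An $L$-Lipschitz function $\varphi$ on $SO(p)$, in the Frobenius metric, satisfies $\log\mathbb E\exp(\varphi-\mathbb E\varphi)\le CL^2/p$ (Meckes, 2019, Chapter 5). Hence, for every matrix $B$,

$$\log\mathbb E[\exp\langle B,Z\rangle\mid\mathcal A]\le C\|Z\|^2\|B\|_F^2/d.$$

Let $\mathsf K$ be the relative entropy of the law of $Z$ given $\mathcal K$ from its law given $\mathcal A$. By (C.2), $\mathbb E\mathsf K=o(d^2)$. The Donsker–Varadhan inequality gives

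$$\langle B,\mathbb E[Z\mid\mathcal K]\rangle\le\mathsf K+C\|Z\|^2\|B\|_F^2/d.$$

Optimize over $B$, and use also $\|Z\|_F^2\le d\|Z\|^2$. This yields

$$\|\mathbb E[Z\mid\mathcal K]\|_F^2\le d\|Z\|^2\min(1,C\mathsf K/d^2).$$

By Cauchy–Schwarz and (C.1),

$$\mathbb E\|\mathbb E[Z\mid\mathcal K]\|_F^2=o(d\omega).\tag{C.3}$$

*Step 3: fresh observations.* Given $v$, the future is independent of $X_{1:t}$, and $\mathbb E[\beta\beta^\top\mid v]\preceq CI/N$. Thus

$$|\mathbb E\langle f,Z\beta\rangle|^2=|\mathbb E\langle f,\mathbb E[Z\mid v,\mathsf M]\beta\rangle|^2\le\frac CN\,\mathbb E\|\mathbb E[Z\mid v,\mathsf M]\|_F^2=o(\omega^2).$$

The last step uses Jensen's inequality and (C.3).

*Step 4: the current estimation error.* We first show that $\Gamma=\mathbb E[\xi(v)\xi(v)^\top\mid X_{1:t}]$ satisfies $\mathbb E\|\Gamma\|=O(1/N)$. Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $T_t$, and let $z_j$ be the coordinates of $v$ in its eigenbasis. Then $\Gamma$ is diagonal, with first entry zero and entries $\mathbb E[z_1^2z_j^2\mid X_{1:t}]$ for $j\ge2$.

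Integrate $z_1z_j$ by parts against the posterior, along the rotation field $z_1\partial_j-z_j\partial_1$. This gives

$$\frac\theta\lambda(\ell_1-\ell_j)\,\mathbb E[z_1^2z_j^2\mid X_{1:t}]=\mathbb E[z_1^2-z_j^2\mid X_{1:t}]\le1.$$

By covariance concentration, $\ell_1-\ell_2\ge t\theta/2$ except with probability $\exp(-cN)$. Since $\|\Gamma\|\le1$, the claim follows.

Now average $f$ over the future observations to obtain $\bar f(v,\mathsf M)$. The matrix

$$B=\sum_{l=1}^d\bar f(v_l,\mathsf M)\,\xi(v_l)^\top$$

is $\mathcal K$-measurable. Given $X_{1:t}$ its summands are iid. By Cauchy–Schwarz applied to each row, their conditional mean has squared Frobenius norm at most $\|\Gamma\|$. Hence

$$\mathbb E\|B\|_F^2\le d\,\mathbb E\|\xi(v)\|^2+d^2\,\mathbb E\|\Gamma\|=O(d\omega).$$

Each pair $(X_{1:t},v_l)$ has the law of $(X_{1:t},v)$. Therefore (C.3) gives

$$d\,\mathbb E\langle f,Z\xi(v)\rangle=\mathbb E\langle B,\mathbb E[Z\mid\mathcal K]\rangle=o(d\omega).\qquad∎$$

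### C.2 Finite-precision versions of the estimators

Round $u$ and every subsequent normalized Oja update to an $N^{-4}$-net of the sphere. This gives a one-pass algorithm with $O(d\log N)=o(d^2)$ bits. Call its output $w_N^\circ$.

The matrix $\mathbb E\Phi_m$ is a contraction, and $\mathbb E\|(\Phi_m-\mathbb E\Phi_m)z\|^2\le Cd\|z\|^2/m^2$. Any product of successive $\Phi_m$ thus increases the $L^2$ norm of a vector independent of it by a bounded factor. In unnormalized form, each rounding adds an error of relative size at most $N^{-4}$. The accumulated error is therefore $O(N^{-3})$ in $L^2$.

The exact unnormalized iterate has norm at least $s_N\ge1/2$ on $\mathcal G$. Hence

$$\mathbb EL(w_N^\circ,w_N)\le CN^{-6}+\mathbb P(\mathcal G^c)=o(\omega^4).$$

Define $q_N^\circ$ by rounding $u$ in the anchored matrix. On $\mathcal G$ that matrix has eigengap at least $0.88N\theta$, by Appendix A.4 and interlacing. The Davis–Kahan inequality gives $\mathbb EL(q_N^\circ,q_N)=o(\omega^4)$. With Corollary 3.4 and (B.7), this proves attainment in both models.

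### C.3 Completion of the proof

Let $(z^\circ,t^\circ)=(w_N^\circ,t^O)$ in the one-pass model and $(q_N^\circ,t^A)$ in the history-limited model. Append the state that computes $z^\circ$ to the competitor's state. The total remains $o(d^2)$ bits.

Fix $R\ge1$, and let $\Pi_R$ be the projection onto the ball of radius $R\omega$. Put

$$D=(P_{\widetilde q_N}-P_{z^\circ})v,\qquad f_R=\Pi_R\big((P_{\widehat w}-P_{z^\circ})v\big).$$

Since $\Pi_R$ is 1-Lipschitz and $\|P_z-P_{z'}\|^2=L(z,z')$,

$$L(\widehat w,\widetilde q_N)\ge\|f_R-\Pi_RD\|^2.\tag{C.4}$$

In the chart, $P_zv=(v+G)/(1+\|G\|^2)$, whose derivative is $I+O(\|G\|)$. Lemma B.1 and Appendix C.2 therefore give, in $L^4$,

$$D=\frac{\sqrt\lambda}N\{Q_N(t^P)-Q_N(t^\circ)\}+o(\omega).$$

By (B.4), $\|D\|_2^2=(1+o(1))\,\mathbb EL(z^\circ,\widetilde q_N)$. Also $\|D\|_4=O(\omega)$, so $\|D-\Pi_RD\|_2\le C\omega/R$.

We claim that $\mathbb E\langle f_R,D\rangle=o(\omega^2)$. Fix $J$ and take an integer grid $\nu=n_0<\dots<n_J=N$, equally spaced up to rounding. Let $t_i^+$ be the first grid point that is at least $i$.

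In the one-pass model, $\sum_i(1/t_i^O-1/t_i^+)=O(1/J)$. By (B.4), replacing $t^O$ by $t^+$ changes the expansion of $D$ by $O(\omega/\sqrt J)$ in $L^2$. In the history-limited model take $J=1$; then $t^+=t^A$ and there is no error.

By (B.3), restoring the diagonal terms in $Q_N(t^P)-Q_N(t^+)$ changes the expansion by $O(\omega^{3/2})$ in $L^2$. Its main term becomes

$$\frac{\sqrt\lambda}N\sum_{i\le N}H_i(\bar b_N-\bar b_{t_i^+})=\sqrt\lambda\sum_{j=0}^{J-1}\frac{n_j}N\,\bar H_{n_j}(\bar b_{n_{j+1}}-\bar b_{n_j}).$$

For each $j<J$, the vector $f_R$ is a function of $v$, the combined state at time $n_j$, and the later observations. Lemma C.1 applies to $f_R/(R\omega)$ and each summand. This proves the claim in the history-limited model. In the one-pass model it gives

$$|\mathbb E\langle f_R,D\rangle|\le CR\omega^2/\sqrt J+o(\omega^2),$$

and the claim follows because $J$ is arbitrary.

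Combining the claim with (C.4),

$$\{\mathbb EL(\widehat w,\widetilde q_N)\}^{1/2}\ge\{\|D\|_2^2+\|f_R\|_2^2-o(\omega^2)\}^{1/2}-C\omega/R.\tag{C.5}$$

Let $N\to\infty$ and then $R\to\infty$. This proves (3.8) and its history-limited counterpart, with the constants supplied by Corollary 3.4. Identity (B.7) then gives (3.9).

Finally, suppose that asymptotic equality holds. Then (C.5) gives $\limsup\|f_R\|_2^2/\omega^2\le C/R$ for every $R$. Since $\|f_1\|\le\|f_R\|$, we obtain $\|f_1\|_2=o(\omega)$, and hence $(P_{\widehat w}-P_{z^\circ})v=o_{\mathbb P}(\omega)$. The vectors $P_{\widehat w}v$ and $P_{z^\circ}v$ are parallel to $\widehat w$ and $z^\circ$, and $\|P_{z^\circ}v\|\to1$ in probability. Thus $L(\widehat w,z^\circ)=o_{\mathbb P}(\omega^2)$, and Appendix C.2 transfers this to the unrounded estimator. ∎
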